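# The Exact Width Threshold for Factorized Semidefinite Programming with Random Linear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how wide the Burer–Monteiro factorization must be for trace minimization, and for lightly regularized least squares, given $m$ noisy Gaussian measurements of an $n\times n$ positive semidefinite matrix of rank $r\ge0$. When $n(r+1)\ll m\ll n^2$, the convex solution has rank of order $m^{3/5}n^{-1/5}$. With high probability, at every width at least this rank, all second-order critical points of the factorization are globally optimal.

## 1 Introduction

Large semidefinite programs (SDPs) are often solved by writing the variable as $YY^\top$, with $Y\in\mathbb R^{n\times p}$, and optimizing locally over $Y$ [1]. In experiments this works once the width $p$ reaches roughly the rank of the solution. General theory asks for much more, namely $p\gtrsim\sqrt{2m}$ for $m$ constraints [2]. Waldspurger and Waters [3] asked whether this gap can be reduced, and showed that in the worst case it cannot. That leaves the question for typical instances, particularly those whose solution is not a planted matrix of very small rank.

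We close the gap for programs with Gaussian constraints. Let $A_1,\dots,A_m$ be independent GOE matrices, with variance $1/n$ off the diagonal and $2/n$ on it. Put $\mathcal A(X)_i=\langle A_i,X\rangle$ and
$$b=\mathcal A(X^\natural)+w .$$
Here $X^\natural\succeq0$ is any fixed matrix of rank $r$, and $w\sim N(0,\omega^2I_m/m)$ is independent noise with $\omega>0$. For $t>0$ we consider
$$\min_{X\succeq0}\ \tfrac12\|\mathcal A(X)-b\|^2+2t\operatorname{tr}X. \tag{1}$$
For $t=0$, problem (1) will mean the SDP
$$\min_{X\succeq0}\ \operatorname{tr}X\quad\text{subject to}\quad\mathcal A(X)=b .$$
Substituting $X=YY^\top$ gives least squares with weight decay when $t>0$, and minimum-norm interpolation when $t=0$. Classical theory takes $t$ above the noise level $\omega$. We study $t<\omega$, where the solution fits part or all of the noise.

Our contributions are the following.

- We prove that the factorization has no spurious second-order critical point at any width at least the rank of the solution. No smaller width can represent the solution, so this threshold is exact.
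- We compute that rank, including its leading constant. It is below $\sqrt{2m}$ by a factor of order $(n^2/m)^{1/10}$.
- We show that, conditionally on the primal and dual solutions, the measurements can be treated as Gaussian. This replaces a failure probability $q$ by $\mathrm{poly}(n)\sqrt q$.

Section 2 gives the optimality conditions and Section 3 reviews earlier work. Section 4 describes the mechanism. Section 5 states the results, and the appendices contain the proofs.

## 2 The Program and Its Factorization

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Eigenvalues $\lambda_i$ are in decreasing order, and $M=M_+-M_-$ is the decomposition into positive and negative parts. The *slack* of $y\in\mathbb R^m$ is $S=2I-\mathcal A^*y$.

The first-order conditions for $X\succeq0$ are
$$\mathcal A(X)+ty=b,\qquad SX=0. \tag{2}$$
We call $(X,y)$ an *optimal pair* if (2) holds and $S\succeq0$. By convex duality, $X$ then solves (1).

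**Definition 1.** A matrix $Y\in\mathbb R^{n\times p}$ is *second-order critical* if $X=YY^\top$ satisfies (2) for some $y$, and
$$\langle S,\dot Y\dot Y^\top\rangle+\tfrac t2\|\dot y\|^2\ge0\quad\text{whenever}\quad 2\mathcal A(\dot YY^\top)+t\dot y=0. \tag{3}$$

For $t>0$, this says that the gradient vanishes and the Hessian is positive semidefinite. For $t=0$, it is the usual constrained condition. By Sard's theorem, $b$ is almost surely a regular value of $Y\mapsto\mathcal A(YY^\top)$. Thus every local minimizer is second-order critical in both cases.

## 3 Related Work

Boumal, Voroninski and Bandeira [2] exclude spurious points for generic costs when $p(p+1)/2>m$. Analogous results for penalized problems need widths of the same order [4, 5]. The bound is essentially tight for generic costs [3], and special costs defeat much larger widths [6]. Below the bound, there are approximation guarantees [7] and exact results for planted problems with a strong signal [8].

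In matrix sensing, benign landscapes follow from restricted isometry [9, 10]. See [11] for the matrix LASSO and [12] for recovery under weaker conditions. Restricted isometry fails at the rank of our solution, because matrices of that rank have far more than $m$ degrees of freedom. We do borrow the last step of our argument from Ha, Liu and Barber [10], who compare a curvature constant with twice a growth constant. The statistical error of minimum nuclear norm interpolation is studied in [13].

Amelunxen and Bürgisser [14] give integral formulas for the rank of a fully Gaussian SDP. For the Max-Cut relaxation with Gaussian cost, physicists predicted rank $n^{2/5}$ [15, 16], which matches our exponent at $m\asymp n$. A very recent preprint [17] also concerns ranks of random SDPs. We have not been able to compare statements with it, and claim no priority over it for rank asymptotics.

Kac–Rice formulas have been used to describe convex empirical risk minimizers [18]. Gaussian descriptions of debiased estimators are familiar from the Lasso [19]. Celentano [20] proves local convexity by a Gaussian comparison conditional on the iterates of an algorithm. Our Theorem 4 is in this spirit, but conditions on the exact optimum and bounds a density. This gives information at arbitrarily small distances from the optimum.

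## 4 Curvature from Random Constraints

This section is intuition only. Take $t=0$ and $X^\natural=0$, and let $\hat X$ be the solution.

A perturbation $E$ inside the kernel of the slack costs nothing in the Lagrangian, but it violates the constraints. The violation can be repaired by tilting the eigenvectors of $\hat X$. The cheapest repair costs about
$$\frac{m}{2n\operatorname{tr}\hat X}\,\|E\|_F^2 .$$
The coefficient is nearly the same for all such $E$, since they form a space of dimension $o(m)$. The constraints therefore act as an isotropic quadratic penalty. The factorized problem then resembles low-rank approximation, which has no spurious local minima.

We bound the repair cost from above uniformly over all critical points. The lower bound is needed only at the optimum. There the difficulty is that the optimum depends on the measurements.

## 5 Landscape Analysis

Define
$$r_0=\frac{2}{3\pi}\Big(\frac{15\pi}{4}\Big)^{3/5}\Big(1-\frac t\omega\Big)^{3/5}\frac{m^{3/5}}{n^{1/5}} .$$
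The numerical constant is about $0.93$.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is $c>0$ with the following property. Suppose that $n(r+1)\le cm$, $m\le cn^2$ and $0\le t\le(1-\varepsilon)\omega$. Then, with probability at least $1-n^{-10}$:*

1. *Problem (1) has a unique solution $\hat X$, and $|\operatorname{rank}\hat X-r_0|\le\varepsilon r_0$.*
2. *For every $p\ge\operatorname{rank}\hat X$, every second-order critical $Y\in\mathbb R^{n\times p}$ satisfies $YY^\top=\hat X$.*

No condition is placed on the nonzero eigenvalues of $X^\natural$. When $r=t=0$, rotation and scale invariance show that the theorem also holds for any fixed $b\ne0$.

**Corollary 1.** *On the same event, let $t>0$ and $p\ge\operatorname{rank}\hat X$. Fix a ball in $\mathbb R^{n\times p}$. For every sufficiently small constant step size, and almost every starting point in the ball, gradient descent on the factorized objective converges to a factor of $\hat X$.*

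The proof has four steps. Put
$$\nu=m/n,\qquad T=(\omega-t)/2 .$$
If Theorem 1 failed, there would be counterexamples with $c\to0$. It therefore suffices to work along a sequence with $r+1=o(\nu)$ and $\nu=o(n)$. Along it,
$$\nu=o(r_0),\qquad r_0=o(\sqrt m),\qquad T\asymp\omega .$$
All $o(\cdot)$ bounds are deterministic and uniform over the points considered. *With overwhelming probability* (w.o.p.) means that the failure probability is eventually below every power of $1/n$.

The first step is deterministic. It uses three conditions on the measurements.

**A1.** We have $\|w\|=(1+o(1))\omega$ and $\|b\|\ge(1-o(1))\omega$. For all symmetric $M$,
$$\Big|\|\mathcal A(M)\|-\sqrt{2\nu}\,\|M\|_F\Big|\le(2+o(1))\|M\|_*+o(\sqrt\nu)\|M\|_F .$$

**A2.** With $j=\lceil2m/r_0\rceil+1=o(n)$, every $y$ satisfies $\lambda_j(\mathcal A^*y)\ge(2-o(1))\|y\|$.

**A3.** For certain universal constants $\alpha,\beta>0$, the following holds. Let $|\|y\|-1|\le\beta$, let $S$ be its slack, and put $G=(S_++\alpha I)^{-1}$. If $N=VV^\top$ satisfies $\sqrt\nu\|N\|_F\le\beta\operatorname{tr}N$ and $\langle S,N\rangle\le\beta\operatorname{tr}N$, then
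$$\|G^{1/2}(\mathcal A^*z)V\|_F^2\ge0.99\,\|z\|^2\operatorname{tr}N\quad\text{for all }z\in\mathbb R^m .$$

It also uses two conditions on an optimal pair $(\hat X,\hat y)$ with slack $\hat S$. Let $\Pi$ project onto the top $r$ eigenvectors of $\hat X$. For $N\succeq0$, set
$$\operatorname{tr}_\perp N=\operatorname{tr}((I-\Pi)N),\qquad\Phi=\hat S+\tfrac15\hat S^2,$$
$$\psi(N)=\sqrt{3.6\,\operatorname{tr}_\perp N\,\langle\Phi,N\rangle}+C_0\langle\hat S,N\rangle ,$$
where $C_0$ is a universal constant.

**Definition 2.** The pair is *regular* if the following hold.

**R1.** We have $\operatorname{rank}\hat X=(1+o(1))r_0$, $\|\hat y\|=1+o(1)$ and $\|\hat S\|\le5$. The matrix $\hat\Delta=\hat X-X^\natural$ has trace and nuclear norm $(1+o(1))T$, and $\|\hat\Delta\|_F=o(T/\sqrt\nu)$.

**R2.** For all $X',X''\succeq0$, the matrix $E=X'+X''-\hat X$ satisfies
$$0.99\sqrt{2\nu}\,\|E\|_F\le\|\mathcal A(E)\|+\psi(X')+\psi(X'').$$

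**Theorem 2.** *Suppose that A1–A3 hold and $(\hat X,\hat y)$ is regular. For large $n$, every second-order critical point of width $p\ge\operatorname{rank}\hat X$ is a factor of $\hat X$.*

The second step verifies the uniform conditions.

**Theorem 3.** *Conditions A1–A3 hold w.o.p.*

The third step handles the dependence of the optimum on the data. Let $\tau=\omega/\sqrt{2\nu}$. For a deterministic triple $(X,S,y)$ with $X,S\succeq0$, $XS=0$ and $y\neq0$, put
$$\Delta=X-X^\natural,\quad\Xi=2I-S,\quad\eta=\|y\|,\quad\rho^2=\|\Delta\|_F^2+\tau^2 .$$
Let $s>0$ be the unique number such that $s^2$ is an integer power of $1+1/m$ and
$$2\nu\le s^2\rho^2/\eta^2<2\nu(1+1/m). \tag{4}$$
Define
$$\xi=-\frac{\langle\Xi,\Delta\rangle+t\eta^2}{\tau},\qquad W=\frac{\Xi+s\Delta}{\eta},\qquad\zeta=\frac{\xi+s\tau}{\eta}. \tag{5}$$
Let $\mathcal K$ be the set of triples with $1/n\le\eta\le2$, $\rho\le n\tau$ and $\|\Xi\|_F\le n\eta$.

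Let $\mathbb P_{X,S,y}$ be the Gaussian law of the data conditioned on the *linear* equations $\mathcal A^*y=\Xi$ and $\mathcal A(X)+ty=b$. Rotate $\mathbb R^m$ so that $y/\eta$ is the first basis vector. Under this law, $A_1=\Xi/\eta$, and
$$A_i=\Sigma^{1/2}\Gamma_i\quad(i\ge2),\qquad\Sigma=\mathrm{Id}-\Delta\otimes\Delta/\rho^2, \tag{6}$$
where the $\Gamma_i$ are independent GOE matrices.

**Theorem 4.** *Let $\mathcal G$ be a set of GOE probability at least $1-q$. Let $\mathcal E_{X,S,y}$ be a jointly measurable family of events. Suppose that $\mathbb P_{X,S,y}(\mathcal E_{X,S,y})\le q$ for every triple in $\mathcal K$ with $W\in\mathcal G$ and $|\zeta|\le1$. Then*
$$\mathbb P\big(\text{some optimal pair has its triple in }\mathcal K\text{ and }\mathcal E_{X,S,y}\text{ occurs}\big)\le n^{C}\big(\sqrt q+e^{-n/4}\big),$$
*where $C$ is universal.*

The last step applies this transfer principle.

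**Theorem 5.** *W.o.p. an optimal pair exists, and every optimal pair is regular.*

Theorems 2, 3 and 5 imply Theorem 1. For uniqueness, any solution of (1) forms an optimal pair with $\hat y$. Its square root is then second-order critical at width $n$, so the solution equals $\hat X$.

## 6 Conclusion

For Gaussian constraints, the factorization needs no columns beyond those required to store the solution. This holds although the solution has many more degrees of freedom than there are measurements. Our proof does not cover $m=O(n)$ or $m$ above a small multiple of $n^2$. It also gives no bound on the number of gradient steps.

## Appendix A. Ingredients

Besides Gaussian concentration, we use three published results. Write $\mu$ for the semicircle law on $[-2,2]$.

**Gaussian comparison** [21, 22]. Let the matrix $\Gamma$ and the vectors $g,h$ have independent centered Gaussian entries of a common variance. Let $E(x)$ and $f(x)$ be continuous on a $\sigma$-compact set. Then
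$$\mathbb P\big(\exists x:\|\Gamma E(x)\|<f(x)\big)\le2\,\mathbb P\big(\exists x:\|g\|\|E(x)\|-\langle h,E(x)\rangle<f(x)\big).$$
By Slepian's inequality, the same holds with $>$ in both events. In our applications $h$ is a GOE matrix, and $\|g\|=(1+o(1))\sqrt{2\nu}$ w.o.p.

**Rigidity** [23]. W.o.p. a GOE matrix $W$ satisfies
$$\|W\|\le2+n^{-1/2},\qquad\sup_x\big|\#\{i:\lambda_i(W)>x\}-n\mu((x,\infty))\big|\le n^{1/10}. \tag{7}$$

**Inhomogeneous Gaussian matrices** [24]. Let $B$ have independent centered Gaussian entries and at most $n$ rows and columns. Let $v_1^2$ and $v_2^2$ be the largest row and column sums of the variances, and $v_*^2$ the largest variance. For $0<\delta\le1/2$,
$$\mathbb E\|B\|\le(1+\delta)(v_1+v_2)+C_\delta v_*\sqrt{\log n}. \tag{8}$$

We also record two elementary facts. By duality of norms, A1 gives for every $z$ a decomposition
$$\mathcal A^*z=B_1+B_2,\qquad\|B_1\|\le(2+o(1))\|z\|,\qquad\|B_2\|_F\le2\sqrt\nu\|z\|. \tag{9}$$
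Next, (2) implies, with $\Delta=X-X^\natural$,
$$\mathcal A(\Delta)=w-ty,\qquad2\operatorname{tr}\Delta+\langle S,X^\natural\rangle=\langle y,w\rangle-t\|y\|^2. \tag{10}$$

**Lemma 1.** *Assume A1. Let $X\succeq0$ and $\Delta=X-X^\natural$. Suppose that $\|\mathcal A(\Delta)\|=O(\omega)$ and $\operatorname{tr}\Delta\le O(\omega+\|\Delta_-\|_*)$. Then $\sqrt\nu\|\Delta\|_F=O(\omega)$ and $\|\Delta_-\|_*=o(\omega)$.*

*Proof.* Since $\Delta_-$ has rank at most $r$, we have $\|\Delta_-\|_*=o(\sqrt\nu)\|\Delta\|_F$. Hence
$$\|\Delta\|_*=\operatorname{tr}\Delta+2\|\Delta_-\|_*\le O(\omega)+o(\sqrt\nu)\|\Delta\|_F.$$
Substitute this into A1. ∎

**Lemma 2** (cf. [10]). *Let $X\succeq0$ have rank $p$, range projector $P$, and least positive eigenvalue $x$. If $\hat X\succeq0$ has rank at most $p$, then*
$$2x\operatorname{tr}((I-P)\hat X)\le\|X-\hat X\|_F^2 .$$

*Proof.* Take a factor of $\hat X$ with $p$ columns. Split it into a square block $B$ on the range of $P$ and a block $C$ on the complement. The matrices $BB^\top$ and $B^\top B$ have the same eigenvalues, so
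$$\|X-\hat X\|_F^2\ge\|(xI-B^\top B)_+\|_F^2+2\langle B^\top B,C^\top C\rangle+\|C^\top C\|_F^2 .$$
The first and last terms sum to at least $2\langle xI-B^\top B,C^\top C\rangle$. ∎

## Appendix B. Absence of Spurious Points

### Proof of Theorem 2

Let $Y$ be second-order critical, with multiplier $y$ and slack $S$. Put $X=YY^\top$, $E=X-\hat X$ and $z=y-\hat y$. Then $\mathcal A(E)=-tz$ and $S-\hat S=-\mathcal A^*z$. Expanding $\langle S-\hat S,E\rangle$ gives
$$\Lambda:=\langle S_-,\hat X\rangle=\langle S_+,\hat X\rangle+\langle\hat S,X\rangle+t\|z\|^2. \tag{11}$$

If $S\succeq0$, every term vanishes, and R2 gives $E=0$. This includes the case $\operatorname{rank}Y<p$: take $\dot Y=va^\top$ in (3), with $Ya=0$ and $v$ arbitrary.

We may thus assume that $\operatorname{rank}Y=p$, and that $S$ has least eigenvalue $-\gamma<0$ with unit eigenvector $v$. Define $P$ and $x$ as in Lemma 2. Note that $S_-\preceq\gamma(I-P)$.

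**Step 1: the multiplier has norm $1+o(1)$.** Suppose that $S$ has more than $m/p$ negative eigenvalues. Then some nonzero $\dot Y$ with columns in their span satisfies $\mathcal A(\dot YY^\top)=0$, contradicting (3). Hence $\lambda_j(\mathcal A^*y)\le2$, and A2 gives $\|y\|\le1+o(1)$.

Conversely, A1 gives
$$2p=\langle y,\mathcal A(P)\rangle\le\|y\|\big((2+o(1))p+2\sqrt{\nu p}\big).$$
Since $\nu=o(p)$, it follows that $\|y\|\ge1-o(1)$.

**Step 2: a curvature bound.** Let $0\preceq N\preceq X$ be nonzero, with $\sqrt\nu\|N\|_F=o(\operatorname{tr}N)$ and $\nu x=o(\operatorname{tr}N)$. We claim that
$$\gamma\le(1+o(1))\,\frac{4\nu x}{0.99\,(4\operatorname{tr}N+2t)}. \tag{12}$$

Write $N=VV^\top$ with $V=YD$ and $\|D\|\le1$. Since $\langle S,N\rangle=0$, condition A3 applies. The symmetric operator
$$\mathcal M d=4\mathcal A\big(G(\mathcal A^*d)N\big)+2td$$
on $\mathbb R^m$ therefore has least eigenvalue at least $0.99(4\operatorname{tr}N+2t)$.

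Choose unit vectors $a,u$ with $Ya=\sqrt x\,u$. Then $u\perp v$, so the symmetric part of $vu^\top$ has squared Frobenius norm $1/2$. By A1, the vector $f=2\sqrt x\,\mathcal A(vu^\top)$ satisfies $\|f\|^2\le(4+o(1))\nu x$. Set
$$d=-\mathcal M^{-1}f,\qquad R=2G(\mathcal A^*d)V,\qquad\dot Y=va^\top+RD^\top,\qquad\dot y=2d .$$
This direction is admissible, because $2\mathcal A(\dot YY^\top)+t\dot y=f+\mathcal Md=0$. The cost of the correction is
$$\kappa:=\langle G^{-1},RR^\top\rangle+\tfrac t2\|\dot y\|^2=f^\top\mathcal M^{-1}f .$$
It is at most the right side of (12), and so is $o(1)$. Since $S\preceq G^{-1}$ and $\|R\|_F^2\le\kappa/\alpha$, condition (3) gives
$$0\le-\gamma+2\gamma\sqrt{\kappa/\alpha}+\kappa .$$
This proves (12). Taking $N=xP$ yields $\gamma=O(\nu/p)=o(1)$.

**Step 3: localization.** Put $\Delta=X-X^\natural$. We have
$$\langle S,X^\natural\rangle\ge-\gamma\operatorname{tr}((I-P)X^\natural)\ge-\gamma\|\Delta_-\|_* .$$
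By (10) and Lemma 1, $\sqrt\nu\|\Delta\|_F=O(T)$ and $\|\Delta\|_*\le(1+o(1))T$. With R1, this gives $\|E\|_*=O(T)$ and $\sqrt\nu\|E\|_F=O(T)$. Therefore
$$\Lambda\le\gamma\operatorname{tr}((I-P)\hat X)\le\gamma\|E\|_*=o(T).$$

By (11), $t\|z\|\le\sqrt{t\Lambda}=o(T)$. Consequently
$$2\operatorname{tr}E=\langle\hat S,X\rangle-t\langle\hat y,z\rangle=o(T).$$
Also $|\operatorname{tr}\Pi E|\le\sqrt r\|E\|_F=o(T)$, and Weyl's inequality gives $\operatorname{tr}_\perp\hat X\le\|\hat\Delta\|_*$. Hence $\operatorname{tr}_\perp X\le(1+o(1))T$.

Applying R2 with $X'=X$ and $X''=0$ now gives $\sqrt\nu\|E\|_F=o(T)$. Thus $\Delta$ satisfies the same three estimates as $\hat\Delta$ in R1.

From now on, let $X'$ be $X$ with its $2\lceil\nu\rceil$ largest eigenvalues set to zero, and let $X''=X-X'$. Weyl's inequalities give $\lambda_i(\Delta)\le\lambda_i(X)\le\lambda_{i-r}(\Delta)$. It follows that
$$\operatorname{tr}X'=(1+o(1))T,\qquad\|X'\|_F=o(T/\sqrt\nu),\qquad\|X'\|=o(T/\nu). \tag{13}$$
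The corresponding truncation $\hat X'$ of $\hat X$ also satisfies (13). Finally,
$$\operatorname{tr}_\perp X''\le\operatorname{tr}_\perp X-\operatorname{tr}X'+r\|X'\|=o(T).$$

**Step 4: an upper bound on $\Lambda$.** Since $x\le\|X'\|$, we may use $N=X'$ in (12). Together with Lemma 2, this gives
$$\Lambda\le\frac{\gamma}{2x}\|E\|_F^2\le(1+o(1))\frac{2\nu\|E\|_F^2}{0.99\,(4T+2t)}. \tag{14}$$

**Step 5: a lower bound on $\Lambda$.** Write $\hat X'=\hat V\hat V^\top$. We have $\langle S,\hat X'\rangle\le\Lambda=o(T)$, so A3 applies to $\hat X'$. Moreover, $S\hat V=-(\mathcal A^*z)\hat V$ and $SGS\preceq S_++(\gamma/\alpha)S_-$. Hence
$$(0.99-o(1))\,T\|z\|^2\le\langle SGS,\hat X'\rangle\le\langle S_+,\hat X\rangle+o(\Lambda).$$

Write $X'=VV^\top$. Then $\hat SV=(\mathcal A^*z)V$, so (9) and (13) give
$$\langle\hat S^2,X'\rangle\le(4+o(1))T\|z\|^2 .$$
As $4/5<0.99$, these two bounds and (11) imply
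$$\langle\Phi,X'\rangle+t\|z\|^2\le(1+o(1))\Lambda .$$

Now apply R2 to $X',X''$. Since $\Phi\preceq2\hat S$, both $\psi(X'')$ and $C_0\langle\hat S,X'\rangle$ are $o(\sqrt{T\Lambda})$. By Cauchy–Schwarz,
$$\begin{aligned}0.99\sqrt{2\nu}\|E\|_F&\le t\|z\|+\sqrt{(3.6+o(1))T\langle\Phi,X'\rangle}+o(\sqrt{T\Lambda})\\&\le(1+o(1))\sqrt{(t+3.6T)\Lambda}.\end{aligned}$$
If $E\ne0$, this and (14) give
$$0.99^3\,(4T+2t)\le(1+o(1))(3.6T+t),$$
which is false for large $n$. Hence $E=0$. ∎

### Proof of Corollary 1

The objective is a coercive polynomial. With a small step, the iterates stay in a compact sublevel set and converge to a critical point [26]. We can modify the objective outside a larger ball so that its gradient is globally Lipschitz. By [27], the starting points attracted to a strict saddle then form a null set. Every other limit is second-order critical, and Theorem 1 applies. ∎

## Appendix C. Uniform Conditions

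### Proof of Theorem 3

Condition A1 follows from Gaussian comparison, the bound $|\langle h,M\rangle|\le\|h\|\|M\|_*$, and concentration of $\|w\|$ and $\|b\|$. For A2 and A3 we use an approximation lemma.

**Lemma 3.** *Let $\mathcal H$ be a set of matrix pairs. Suppose that $\mathbb P((\mathcal A^*y,\mathcal A^*z)\in\mathcal H)\ge1/2$ for all fixed unit vectors $y,z$. Fix $\delta>0$. W.o.p., for all unit $y,z$ there is $(W_1,W_2)\in\mathcal H$ such that, for every $M$,*
$$|\langle\mathcal A^*y-W_1,M\rangle|+|\langle\mathcal A^*z-W_2,M\rangle|\le\delta\|M\|_*+C_\delta\sqrt\nu\|M\|_F .$$

*Proof.* Fix $y,z$. By Gaussian concentration, the Frobenius distance from the pair to $\mathcal H$ exceeds $L\sqrt\nu$ with probability at most $e^{-L^2m/8}$. For large $L=L(\delta)$, a union bound covers all pairs from a $(\delta/6)$-net of the sphere. Use A1 to pass from the net to the sphere. ∎

**Condition A2.** Fix $\delta>0$, and let $\mathcal H$ require that $W_1$ satisfy (7). A positive fraction of the eigenvalues of $W_1$ then exceed $2-\delta$.

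By duality, $\mathcal A^*y-W_1$ is the sum of a matrix of operator norm at most $\delta$ and one of Frobenius norm $O_\delta(\sqrt\nu)$. The latter has only $O_\delta(\nu)=o(n)$ eigenvalues outside $[-\delta,\delta]$. Weyl's inequality gives $\lambda_j(\mathcal A^*y)\ge2-3\delta$ for unit $y$. Let $\delta$ tend to zero sufficiently slowly.

**Condition A3.** Since $\int(2-x)^{-1}d\mu=1$, we can fix $\alpha\in(0,1/2)$ with
$$\int(2+\alpha-x)^{-1}d\mu>0.998 .$$

For fixed unit $y,z$, write $W_1=\mathcal A^*y$ and $W_2=\mathcal A^*z=W_1\cos\varphi+W'\sin\varphi$, where $W'$ is an independent GOE matrix. Put $G_0=((2+\alpha)I-W_1)^{-1}$. For fixed $h\in(0,1/2)$, let $P$ be the spectral projector of $W_1$ on $[2-h,\infty)$, and let $Q=I-P$. Under (7), $P$ has rank of order $h^{3/2}n$.

Conditionally on $W_1$, the block $QW'P$ has independent $N(0,1/n)$ entries. Bernstein's inequality and a net show that, with probability $1-o(1)$, every unit $u\in\operatorname{ran}P$ satisfies
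$$\|G_0^{1/2}QW'u\|^2\ge0.998-O(h^{3/4}).$$
Also $\|PW'P\|=O(h^{3/4})$, so $\|PW_2u\|\ge|\cos\varphi|-O(h^{3/4})$. On the range of $P$ we have $G_0\succeq I$.

Add the two orthogonal contributions and fix $h$ small. With probability at least $1/2$,
$$\|W_1\|,\|W_2\|\le2+o(1),\qquad\|G_0^{1/2}W_2u\|^2\ge0.995\|u\|^2\quad(u\in\operatorname{ran}P).$$
Let $\mathcal H$ be the set of pairs with these properties.

Now take $y,z,N$ as in A3, normalized so that $\|z\|=\operatorname{tr}N=1$. Apply Lemma 3 to $(y/\|y\|,z)$, define $G_0,P,Q$ from the resulting $W_1$, and put $R=G_0W_2V$.

Each of $N$, $RV^\top$ and $RR^\top$ has nuclear norm $O(1)$ and Frobenius norm $O(\beta/\sqrt\nu)$. In inner products with these matrices, we may replace $\mathcal A^*y$ and $\mathcal A^*z$ by $W_1$ and $W_2$. The error is $O(\delta')$, where $\delta'=\delta+(1+C_\delta)\beta$. In particular, $\langle2I-W_1,N\rangle\le O(\delta')$, which gives $\|QV\|_F^2\le O(\delta')+o(1)$.

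By (9), $\|(S+3\beta I)_-\|_F\le3\sqrt\nu$. Thus $\langle S_-,RR^\top\rangle=O(\beta)$. Completing the square, we obtain
$$\begin{aligned}\|G^{1/2}(\mathcal A^*z)V\|_F^2&\ge2\langle(\mathcal A^*z)V,R\rangle-\langle S+S_-+\alpha I,RR^\top\rangle\\&\ge\|G_0^{1/2}W_2V\|_F^2-O(\delta')\\&\ge0.995-O(\sqrt{\delta'})-o(1).\end{aligned}$$
Choose $\delta$ small, and then $\beta$ small. ∎

## Appendix D. Conditioning on the Optimum

### Proof of Theorem 4

Identify the symmetric matrices isometrically with $\mathbb R^d$, where $d=n(n+1)/2$. In this proof only, we rescale as follows: divide $\mathcal A$ and $w$ by $\sqrt{2/n}$, multiply $y$ by $\sqrt{2/n}$, and divide $t$ by $2/n$. The optimality equations are unchanged.

The matrix $\bar A=[\mathcal A,\,-w/\tau]$ now has independent standard Gaussian entries. Condition (4) becomes
$$u:=s^2\rho^2/\eta^2\in[m,m+1).$$
The GOE law for $W$ becomes the standard Gaussian law, with density $\phi_d$. The condition $|\zeta|>1$ becomes $\zeta^2>n/2$.

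Only $O(m\log n)$ values of $s$ occur in $\mathcal K$, so fix one. Parametrize complementary pairs by $Z=sX-S$, so that $X=Z_+/s$ and $S=Z_-$. Optimal pairs are the zeros of the Gaussian field
$$F(Z,y)=\big(\mathcal A^*y-\Xi,\ \mathcal A(\Delta)+ty-w\big).$$

**The density.** Put $\bar\Delta=(\Delta,\tau)$ and $\bar\Xi=(\Xi,\xi)$. The vector $\bar A\bar\Delta$ has law $N(0,\rho^2I_m)$. Given $\bar A\bar\Delta=-ty$, the vector $\bar A^\top y$ is Gaussian on the hyperplane $\langle\cdot,\bar\Delta\rangle=-t\eta^2$, with variance $\eta^2$ in each direction. Projecting this hyperplane onto the first $d$ coordinates multiplies densities by $\rho/\tau$. The density of $F(Z,y)$ at zero is therefore
$$p(Z,y)=\frac\rho\tau\,(2\pi\rho^2)^{-m/2}(2\pi\eta^2)^{-d/2}e^{-\|\bar\Xi\|^2/(2\eta^2)} .$$
Since $\|\bar\Xi+s\bar\Delta\|^2=\|\bar\Xi\|^2-2st\eta^2+s^2\rho^2$, this equals
$$\frac\rho\tau\,(2\pi\rho^2)^{-m/2}\,\eta^{-d}\phi_d(W)\,e^{-\zeta^2/2-st+u/2}. \tag{15}$$

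The field is locally Lipschitz, and its density is locally bounded on $y\ne0$. Almost surely it has no zero with $y\neq0$ and $\det Z=0$. Indeed, a compact part of that set is covered by $O(\delta^{1-d-m})$ balls of radius $\delta$. On the event that the Lipschitz constant is bounded, each ball contains a zero with probability $O(\delta^{d+m})$.

Elsewhere the field is smooth, and its zeros are almost surely nondegenerate. The weighted Kac–Rice formula [25, Chapter 6] bounds the desired probability, for this $s$, by
$$\int p(Z,y)\,\mathbb E_{X,S,y}\big[|\det\nabla F|\,\mathbf 1_{\mathcal E}\big]\,dZ\,dy. \tag{16}$$
The integral is over the triples in $\mathcal K$ with this value of $s$.

**The Jacobian.** The derivative $J$ of $Z\mapsto Z_+$ is symmetric, with eigenvalues $J_i\in[0,1]$. We have
$$\nabla F=\begin{pmatrix}-(I-J)&\mathcal A^*\\ \mathcal AJ/s&tI\end{pmatrix}.$$
Work in an eigenbasis of $J$, and let $\mathcal A_L$ consist of the columns indexed by $L$. A Schur complement and the Cauchy–Binet formula give
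$$|\det\nabla F|=\sum_{|L|\le m}\pi_L\,t^{m-|L|}s^{-|L|}\det(\mathcal A_L^\top\mathcal A_L),\qquad\pi_L=\prod_{i\in L}J_i\prod_{i\notin L}(1-J_i).$$
The formula extends to $J_i=1$ and $t=0$ by continuity. The weights $\pi_L$ are nonnegative and sum to at most one.

Let $|L|=k$. Under (6), the first row of $\mathcal A_L$ is deterministic, with norm at most $\|\Xi\|_F/\eta$. Rotate the columns so that this row has at most one nonzero entry. The Gram determinant is then at most
$$D_k+\frac{\|\Xi\|_F^2}{\eta^2}D_{k-1},$$
where $D_k$ is a Gram determinant of $k$ columns of the remaining $m-1$ rows.

Since $\Sigma\preceq\mathrm{Id}$, the variable $D_k$ is distributed as a constant at most one times a product of independent variables $\chi^2_{m-1},\dots,\chi^2_{m-k}$. Using $\|\chi_l^2\|_{L^2}\le l+1$, we get $\|D_k\|_{L^2}\le m!/(m-k)!$. Minkowski's inequality now gives
$$\|\det\nabla F\|_{L^2}\le n^{O(1)}\frac{m!}{s^m}\max_k\frac{(st)^{m-k}}{(m-k)!}\le n^{O(1)}\frac{m!}{s^m}e^{st}. \tag{17}$$

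**Integration.** Apply Cauchy–Schwarz inside (16), and insert (15) and (17). The factors $e^{\pm st}$ cancel. For fixed $y$ we have $\eta W=Z+2I-sX^\natural$, so $dZ=\eta^d\,dW$. Also $(s\rho)^{-m}=u^{-m/2}\eta^{-m}$. Thus (16) is at most
$$n^{O(1)}\,m!\Big(\frac e{2\pi m}\Big)^{m/2}\int\eta^{-m}\int\phi_d(W)\,e^{-\zeta^2/2}\,\mathbb P_{X,S,y}(\mathcal E)^{1/2}\,dW\,dy .$$

The inner integral is at most $q+e^{-n/4}+\sqrt q$. Over the permitted range of $\eta$,
$$\int\eta^{-m}dy=O(\log n)\,\frac{2\pi^{m/2}}{\Gamma(m/2)} .$$
Finally, Stirling's formula gives $m!\,(e/2m)^{m/2}/\Gamma(m/2)=O(m)$. Summing over $s$ proves the theorem. ∎

## Appendix E. Regularity of the Optimum

This appendix proves Theorem 5, in the original normalization.

### E.1 Existence and crude bounds

Assume A1 and A2. The dual problem maximizes $\langle b,y\rangle-\frac t2\|y\|^2$ subject to $\mathcal A^*y\preceq2I$. The point $y=0$ is strictly feasible. By A2, every feasible point satisfies
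$$\eta\le1+o(1). \tag{18}$$
Hence an optimal pair exists.

For any optimal pair, (10) and Lemma 1 give $\rho=O(\tau)$. We have $X\ne0$, since otherwise $\|b\|=t\eta$ would contradict A1. Thus $2$ is an eigenvalue of $\Xi=\mathcal A^*y$, and (9) gives $2\le\|\Xi\|_F\le n\eta$. So every optimal triple lies in $\mathcal K$.

Let $\mathcal G$ be the set defined by (7). Let $\mathcal E$ be the event that (18) holds and R1 or R2 fails. By Theorem 4, it suffices to consider a deterministic triple with (18), $W\in\mathcal G$ and $|\zeta|\le1$. We show that it satisfies R1, and that it satisfies R2 w.o.p. under $\mathbb P_{X,S,y}$.

### E.2 The rank and the spectrum

Put
$$U=\frac{s\Delta}\eta,\qquad M=\frac{sX^\natural}\eta,\qquad v=\frac{s\tau}\eta,\qquad H=W-\frac2\eta I .$$
Then $M+U=(M+H)_+$ and $S/\eta=(M+H)_-=U-H$. Equations (4) and (5) become
$$\|U\|_F^2+v^2=(2+o(1))\nu,\qquad\langle W-U,U\rangle=v^2-v\zeta-\frac t\omega\,\eta v\sqrt{2\nu}. \tag{19}$$
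In particular, $\langle W,U\rangle\ge(2\varepsilon-o(1))\nu$.

Suppose that $H\preceq0$. Then $U$ has rank at most $2r$, so $\langle W,U\rangle\le3\sqrt{2r}\|U\|_F=o(\nu)$, a contradiction. Hence $2/\eta<\lambda_1(W)$. Together with (18), this gives
$$\eta=1+o(1),\qquad\|H_+\|=o(1),\qquad\|H\|,\|S\|\le4+o(1).$$

By interlacing, $\lambda_{i+r}(H_-)\le\lambda_i(S/\eta)\le\lambda_i(H_-)$. It follows that $\operatorname{tr}U=\operatorname{tr}H_++O(r)$. Moreover, $U$ is the projection of $H$ onto the convex set $\{U':U'\succeq-M\}$, which contains $H_+$. Therefore
$$\|U-H_+\|_F^2\le\|H_-\|_F^2-\|S/\eta\|_F^2=O(r).$$
We also have
$$0\le\langle S,M\rangle=-\langle S,U\rangle\le5\|U_-\|_*\le5\sqrt r\|U\|_F=o(\nu).$$

Since $W-U=(2I-S)/\eta$, the second equation in (19) now reads
$$(2+o(1))\operatorname{tr}H_+=v^2-\frac t\omega v\sqrt{2\nu}+o(\nu).$$
Thus $\operatorname{tr}H_+=O(\nu)$. This implies $\|H_+\|_F^2=o(\nu)$, and then $\|U\|_F^2=o(\nu)$. We conclude that
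$$v^2\sim2\nu,\qquad s\sim2\nu/\omega,\qquad\operatorname{tr}H_+\sim(1-t/\omega)\nu .$$
As $\Delta=\eta U/s$, the three estimates on $\Delta$ in R1 follow.

Put $\theta=2-2/\eta$. Integrating the counting function in (7) gives
$$\operatorname{tr}H_+=(1+o(1))\frac{4}{15\pi}\,n\theta_+^{5/2}+O\big(n^{1/10}(\theta_++n^{-1/2})\big).$$
Since $\nu\to\infty$, we must have $\theta>n^{-1/2}$, and the error term is negligible. Therefore
$$\theta\sim\Big(\frac{15\pi(1-t/\omega)\nu}{4n}\Big)^{2/5},\qquad\operatorname{rank}H_+\sim\frac2{3\pi}\,n\theta^{3/2}\sim r_0 .$$
The rank of $X$ differs from that of $H_+$ by at most $r=o(r_0)$. This proves R1.

Let $K=\lceil(r_0\sqrt m)^{1/2}\rceil$, so that $r_0\ll K\ll\sqrt m$. Let $\sigma_1\le\dots\le\sigma_n$ be the eigenvalues of $S$. Let $u_i\asymp(i/n)^{2/3}$ be the $i/n$ quantile of $2-x$ under $\mu$. Interlacing, (7) and $\theta=o(u_K)$ give
$$\sigma_i=(1+o(1))u_i\quad\text{uniformly for }i>K. \tag{20}$$

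### E.3 The growth condition

Use an eigenbasis of $S$ ordered as in (20), whose first $r$ vectors span the range of $\Pi$. The matrix $X$ is supported on the first $K$ coordinates. Fix a small $h>0$, and split an independent GOE matrix $\widetilde W$ into three parts:

- $W_0$ contains the entries with $\min(i,l)\le r$ or $\max(i,l)\le K$.
- $W_2$ contains the entries with $i,l>hn$.
- The remainder is $B+B^\top$, with $B$ lower triangular.

The first part has $O(nr+K^2)=o(m)$ entries, so $\|W_0\|_F=o(\sqrt\nu)$ w.o.p. Also $\|W_2\|\le3$ w.o.p. By (20), this gives $\langle W_2,N\rangle\le C_h\langle S,N\rangle$ for all $N\succeq0$.

The matrix $B$ is supported on $i>K$ and $r<l\le\min(i,hn)$. Consider $\Phi^{-1/2}B$, with the inverse taken on the coordinates above $K$. Its entries are independent. By (20), its column variance sums are at most
$$(1+o(1))\int\Big(\frac1{2-x}-\frac1{7-x}\Big)d\mu(x)\le\frac67+o(1),$$
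where the last step is Jensen's inequality. Its row variance sums are $O(h^{1/3})$, and each variance is $O(n^{-1/3})$. For a sufficiently small universal $h$, inequality (8) and Gaussian concentration give
$$\|\Phi^{-1/2}B\|^2\le0.9\quad\text{w.o.p.}$$

For $N=VV^\top$ we then have
$$2\langle B,N\rangle=2\big\langle\Phi^{-1/2}B(I-\Pi)V,\ \Phi^{1/2}V\big\rangle\le\sqrt{3.6\,\operatorname{tr}_\perp N\,\langle\Phi,N\rangle}.$$
Take $C_0=C_h$. Both $B$ and $W_2$ are orthogonal to $X$. Hence, simultaneously for all $X',X''\succeq0$ and $E=X'+X''-X$,
$$\langle\widetilde W,E\rangle\le o(\sqrt\nu)\|E\|_F+\psi(X')+\psi(X'').$$

Let $\Gamma$ be the measurement operator formed by $\Gamma_2,\dots,\Gamma_m$ in (6). Gaussian comparison shows that w.o.p., for all such $X',X''$,
$$\|\Gamma(E)\|+\psi(X')+\psi(X'')\ge0.995\sqrt{2\nu}\,\|E\|_F .$$

It remains to pass from $\Gamma$ to $\mathcal A$. Put $\Delta^\circ=\Delta/\|\Delta\|_F$. Then
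$$\Sigma^{1/2}=\mathrm{Id}-(1-\tau/\rho)\,\Delta^\circ\otimes\Delta^\circ ,$$
and R1 gives $1-\tau/\rho=o(1)$. Since $\|\Gamma(\Delta^\circ)\|=O(\sqrt\nu)$ w.o.p.,
$$\|\mathcal A(E)\|\ge\|\Gamma(\Sigma^{1/2}E)\|\ge\|\Gamma(E)\|-o(\sqrt\nu)\|E\|_F .$$
This proves R2, with failure probability bounds that are uniform over the triples considered. Theorem 4 completes the proof of Theorem 5. ∎
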